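\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\calD}{\mathcal{D}}\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}\newcommand{\calR}{\mathcal{R}}
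\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{1-bit Compressive Sensing with Partial Gaussian Circulant Matrices and Generative Priors: The Price of Removing the Sign Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial Gaussian circulant matrices are known to match i.i.d.~Gaussian matrices in noisy 1-bit compressive sensing with generative priors, provided that their columns are multiplied by random signs. We determine what is lost without these signs, when the sensor only samples a Gaussian convolution at $m$ random positions. For Lipschitz generative models with $k$-dimensional input, we characterize the minimax squared error of non-uniform recovery up to logarithmic factors. It is governed by a truncated harmonic mean of the slope of the link function, in place of the usual arithmetic mean. Consequently, noise models that share one rate under the signed design behave very differently. For logit noise, and for Gaussian noise of variance $\sigma^2\ge1$, the rate remains $k/m$ for every prior, with no incoherence assumption. For $\sigma^2<1$, it becomes $\min\{(k/m)^{\sigma^2},k^{1/\sigma^2}/m\}$. For noiseless measurements or random bit flips, the error does not tend to zero. The upper bound holds even for priors on which the restricted eigenvalue condition fails.
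\end{abstract}

\section{Introduction}

Compressive sensing (CS) uses prior information to estimate a high-dimensional signal from few measurements~\cite{FR}. A flexible form of prior information is that the signal belongs to the range of a generative model~\cite{Bora}. In 1-bit CS~\cite{BB}, only the signs of the measurements are retained.

Liu, Ghosh, Han and Scarlett~\cite{LGHS} studied this problem for the fast sensing matrix $\bR_\Omega\bC_\bg\bD_{\bm\xi}$, which multiplies the signal by random signs $\bm\xi$, convolves it with a Gaussian vector $\bg$, and keeps $m$ entries. They consider random bit flips, Gaussian (probit) noise, and logit noise. In all three cases, they bound the squared error of a correlation-based decoder by roughly $\frac{k\log L}{\lambda^2m}$, for signals of small $\ell_\infty$ norm in the range of an $L$-Lipschitz model with $k$ inputs. The noise enters only through the mean slope $\lambda$ of the link function.

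The sign flips require a modulator that acts on every entry of the signal before the convolution, and such a device is not always available ({\em cf.}~\cite[Remark~2]{LGHS}). We therefore ask: {\em how much information is lost if the sign flips are removed?} One might expect recovery to fail for general priors, since a Gaussian filter almost annihilates some frequencies, and a generative model may concentrate on any of them. We show that these frequencies cost only logarithmic factors. The real loss comes from the saturation of the quantizer, and it separates the three noise models.

\subsection{Related Work}

For i.i.d.~Gaussian matrices, the correlation-based decoder and the parameter $\lambda$ were introduced in~\cite{PV}. Guarantees for generative priors are given in~\cite{LGTS}, and for posterior sampling under probit noise in~\cite{MWL}. The closest work to ours is~\cite{LGHS}, whose signal and noise models we adopt.

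Circulant matrices without sign flips have been analyzed in 1-bit CS for sparse signals. The noiseless case is treated in~\cite{DJR}, and near-optimal bounds with uniform dithering are obtained in~\cite{DM}. These works use the fact that the convolution is well-conditioned on sparse vectors. The corresponding property fails for general generative priors, and the all-ones vector is the usual example given to justify the sign flips~\cite{YKGC}. In linear CS, Romberg~\cite{Rom} handles sparsity in any basis by using a filter whose Fourier coefficients all have the same modulus. Generative priors with subsampled isometries are treated in~\cite{Berk} under a coherence condition. We are not aware of an earlier minimax rate for unsigned Gaussian convolutions and arbitrary generative priors.

It is well known that noise can help a 1-bit quantizer. Zero crossings need not determine a bandlimited function~\cite{Logan}, whereas bounded bandlimited functions~\cite{KP} and bounded low-rank matrices~\cite{DPBW} can be estimated from sufficiently noisy signs. In the last two works, the bounds involve worst-case constants of the link function over a fixed dynamic range. Here the quantizer input has Gaussian tails, and the competition between these tails and those of the noise determines the exponent.

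\subsection{Contribution}

We give matching upper and lower bounds, up to logarithmic factors, for a class of log-concave noise distributions that includes the probit and logit models. The upper bound applies to every Lipschitz generative model, with no $\ell_\infty$ or coherence assumption. The lower bound applies to every decoder and every sampling set chosen independently of the filter. Together, they show that the sign flips are statistically unnecessary for logit noise, and that the probit model has a phase transition at $\sigma=1$. Our results are information-theoretic: the decoder searches a net of the prior, and we do not claim that it is efficient.

\subsection{Notation}

We identify $[n]=\{0,\dots,n-1\}$ with the integers modulo $n$, where $n\ge3$. The circulant matrix $\bC_\bg$ has entries $g_{j-i}$, and $\bR_\Omega$ restricts a vector to $\Omega\subseteq[n]$. The unitary Fourier matrix is $\bF$, and the transforms of signals are written with capitals: $X=\bF\bx$, $V=\bF\bv$, and so on. For vectors on the output side of the filter, we use the normalizations
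\[
\langle\bu,\bff\rangle_n=\frac1n\sum_ju_jf_j,\qquad \|\bu\|_{L^p}^p=\frac1n\sum_j|u_j|^p,\qquad \tilde\bu=\frac{\bF\bu}{\sqrt n},
\]
so that $u_j=\sum_\omega\tilde u_\omega e^{2\pi\ii j\omega/n}$ and $\|\bu\|_{L^2}=\|\tilde\bu\|_2$. The spectrum of a vector is the support of its Fourier transform. We write $[\,\cdot\,]_B$ for entrywise clipping to $[-B,B]$, and $B_2^k(r)$ for the Euclidean ball of radius $r$ in $\bbR^k$. The scalar $g$ is standard normal, and $t_p\ge0$ is defined by $\bbP(|g|>t_p)=p$. Positive constants $c,C,C_0,\dots$ depend only on the noise distribution, and those without subscripts may change between occurrences.

\section{Problem Setup}

We work with the following model.
\begin{itemize}
\item The signal $\bx^*$ lies in $\calK=G(B_2^k(r))$, where $G$ is $L$-Lipschitz and takes values in the unit sphere of $\bbR^n$. As in~\cite{LGHS}, recovery is non-uniform: $\bx^*$ is fixed before the matrix is drawn.

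\item The sensing matrix is $\bA=\bR_\Omega\bC_\bg$, where $\bg\sim\calN(\mathbf 0,\mathbf I_n)$, and $\Omega$ has size $m$ and is independent of $\bg$. If $\by=\bC_\bg\bx$, then
\begin{equation}\label{eq:diag}
\tilde y_\omega=\gamma_\omega X_\omega,\qquad \gamma:=\overline{\bF\bg}.
\end{equation}
Let $\calF=\{\omega:0<\omega<n/2\}$. The variables $(\gamma_\omega)_{\omega\in\calF}$ are i.i.d.~standard complex Gaussian, so $|\gamma_\omega|^2$ is exponential with mean one. Moreover, $\gamma_{-\omega}=\overline{\gamma_\omega}$, and $\gamma_\omega$ is standard normal at the {\em real frequencies} $0$ and (for even $n$) $n/2$. The {\em weak frequencies} at level $s$ are
\[
S_s=\{\omega\in\calF:|\gamma_\omega|^2\le s\}.
\]

\item With $\by^*=\bC_\bg\bx^*$, the observations $\bb=(b_j)_{j\in\Omega}$ follow one of two models, with noise independent of $(\bg,\Omega)$.
\begin{itemize}
\item {\em Random bit flips:} $b_j$ is $\sign(y_j^*)$, flipped independently with a fixed probability in $[0,\frac12)$.
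\item {\em Regular noise before quantization:} $b_j=\sign(y_j^*+e_j)$. The $e_j$ are i.i.d.~with a positive, even, log-concave density $f_e$, and $|(\log f_e)'(t)|\le\kappa(1+|t|)$ almost everywhere for some constant $\kappa$. Gaussian, logit and Laplace noise are regular. The link function is $\phi(t)=\bbE[\sign(t+e_j)]$, so that $\phi'=2f_e$.
\end{itemize}

\item A decoder is a possibly randomized function $\hat\bx$ of $(\bg,\Omega,\bb)$. It may use $G$ and the noise distribution.

\item For regular noise and real $k\ge1$, we define
\begin{equation}\label{eq:R}
\calR(k,m)=\bbE\left[\min\left\{1,\ \frac{k}{m\,\phi'(\min\{|g|,t_{1/k}\})}\right\}\right].
\end{equation}
Without its two truncations, this would be $\frac km\bbE[1/\phi'(g)]$. In comparison, the parameter in~\cite{PV,LGHS} is $\lambda=\bbE[\phi'(g)]$.
\end{itemize}

\section{Main Results}

Two signals in $\calK$ can be far apart and yet have almost the same image under $\bC_\bg$. The following lemma is our main tool for this difficulty. It prunes the prior, in a way that is unlikely to remove any given signal, so that two remaining signals with close images differ substantially at only a few weak frequencies.

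\begin{lemma}\label{lem:key}
Let $\calM\subset\bbR^n$ be finite, and let $H\ge\log|\calM|$, $a>0$, $s\in(0,2^{-8}]$ and $\eta\in(0,1)$. There is a subset $\calM'\subseteq\calM$, determined by $\bg$, that contains any fixed $\bx\in\calM$ with probability at least $1-\eta-e^{-H}$, and such that all $\bx,\bx'\in\calM'$ satisfy
\begin{equation}\label{eq:key}
\sum_{\omega\in S_s}\min\{|X_\omega-X'_\omega|^2,a^2\}\le2\|\bC_\bg(\bx-\bx')\|_{L^2}^2+\frac{1600\,a^2sH}{\eta}.
\end{equation}
\end{lemma}

The factor $s$ in~\eqref{eq:key} is what matters. Inverting the filter at level $s$ amplifies the noise variance by $1/s$, but the effective number of unknowns at that level is $sH$ rather than $H$. This leads to our upper bound.

\begin{theorem}\label{thm:upper}
Suppose that the noise is regular and that $\Omega$ is a uniformly random subset of $[n]$ of size $m$. Let $k_L=k\log(e+Lr)$ and $\delta\in(0,\frac12]$. For every $L$-Lipschitz generative model, there is a decoder such that for each $\bx^*\in\calK$, with probability at least $1-\delta$,
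\begin{equation}\label{eq:upper}
\|\hat\bx-\bx^*\|_2^2\le\Big(\frac{\log n}{\delta}\Big)^{C}\,\calR(k_L,m).
\end{equation}
\end{theorem}

For the converse, let $\calK_k$ be the set of unit vectors with spectrum in $\{0<|\omega|\le k/2\}$, where $2\le k<n$. This is the unit sphere of a subspace of dimension at most $k$. The exponential map of the sphere exhibits it as the range of a $1$-Lipschitz model on $B_2^k(\pi)$.

\begin{theorem}\label{thm:lower}
Let $2\le k<n$ and $k\le m\le n$, and let $\Omega$ be any fixed or random set of size $m$ that is independent of $\bg$. For every decoder, there is $\bx^*\in\calK_k$ for which the following holds with probability at least $\frac14$:
\begin{itemize}
\item[(i)] under regular noise, $\|\hat\bx-\bx^*\|_2^2\ge c\,(\log m)^{-C}\,\calR(k,m)$;
\item[(ii)] under random bit flips, if $k\ge6$, then $\|\hat\bx-\bx^*\|_2\ge10^{-4}$.
\end{itemize}
\end{theorem}

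\begin{corollary}\label{cor}
Let $6\le k\le m<n$ and $\pi\le Lr\le n^{O(1)}$, and let $\Omega$ be uniformly random. Up to factors polylogarithmic in $n$, the smallest squared error that can be guaranteed with probability $0.9$ for all $L$-Lipschitz generative models is as follows.
\begin{center}\upshape
\begin{tabular}{|l|c|}\hline
Noise model & Minimax squared error\\\hline
Logit, or $\calN(0,\sigma^2)$ with fixed $\sigma\ge1$ & $k/m$\\\hline
$\calN(0,\sigma^2)$ with fixed $0<\sigma<1$ & $\min\{(k/m)^{\sigma^2},\ k^{1/\sigma^2}/m\}$\\\hline
Random bit flips, or no noise & $1$\\\hline
\end{tabular}
\end{center}
\end{corollary}

Thus, for $\sigma<1$, accuracy $\epsilon$ requires about $\min\{k\epsilon^{-2/\sigma^2},k^{1/\sigma^2}\epsilon^{-2}\}$ measurements. Every $\bx\in\calK_k$ has $\|\bx\|_\infty\le\sqrt{k/n}$, so the hard signals satisfy the $\ell_\infty$ assumption of~\cite{LGHS} once $n$ exceeds a suitable power of $m$. The gap from the rate $k/m$ in that paper is therefore caused by the absence of sign flips.

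\begin{remark}
The correlation-based decoder, which maximizes $\bb^T\bA\bx$ over $\calK$, cannot be used in Theorem~\ref{thm:upper}. On $\calK_4$, it returns $\hat X_\omega\propto\overline{\gamma_\omega}\beta_\omega$, where $\beta_\omega=\frac1m\sum_{j\in\Omega}b_je^{-2\pi\ii j\omega/n}$. Take $X_1^*=X_2^*=\frac12$. With constant probability, $|\gamma_1|\in[1,2]$ and $|\gamma_2|$ is below a small constant. For large $m$, the law of large numbers then keeps $|\beta_1|$ away from zero, while $|\beta_2|\le1$. Hence $|\hat X_2|\le\frac14$, and the decoder is inconsistent.
\end{remark}

\begin{remark}
Three features of Theorem~\ref{thm:upper} are unavoidable, as can be seen from Lemma~\ref{lem:noise}(e) below.
\begin{itemize}
\item {\em Non-uniformity.} A curve of length $O(n)$ on the sphere passes through all normalized cosines and their negatives, and is a generative model with $k=1$. Typically $\min_\omega|\gamma_\omega|^2=O(1/n)$, and the two cosines at the weakest frequency cannot be distinguished when $m\le cn$. In particular, the set-restricted eigenvalue condition of~\cite{Bora} fails.
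\item {\em Polynomial dependence on $1/\delta$.} A fixed frequency has $|\gamma_\omega|^2\le c/m$ with probability of order $1/m$, and the same ambiguity then arises.
\item {\em Spread-out samples.} If $\bx^*$ is uniform on $\calK_2$, then given $\bg$, the filter output is a cosine with uniform phase. For $\Omega=[m]$, negating this phase typically changes each sample by $O(m/n)$. The error is therefore of constant order when $m\le cn^{2/3}$.
\end{itemize}
\end{remark}

\section{Proofs of Main Results}

We begin with general tools, and then prove Lemma~\ref{lem:key} and the two theorems in turn.

\subsection{General Auxiliary Results}

The following elementary lemma is proved in Appendix~\ref{app:noise}, together with Corollary~\ref{cor}.

\begin{lemma}\label{lem:noise}
For regular noise, $\phi'$ is even and non-increasing on $[0,\infty)$, and the following hold.
\begin{itemize}
\item[(a)] $\log\phi'$ is $\kappa(1+Q)$-Lipschitz on $[-Q,Q]$, for every $Q>0$.
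\item[(b)] $1-\phi(t)^2\le C\phi'(t)$. The Fisher information $\calI(t):=\frac{\phi'(t)^2}{1-\phi(t)^2}$ is bounded, and $\calI(t)\le C(1+|t|)\phi'(t)$.
\item[(c)] If $0<p\le p'\le1$, then $\phi'(t_{p'})\le(p'/p)^{3\kappa}\phi'(t_p)$.
\item[(d)] Let $\psi(p)=\min\{1,\frac{k}{m\phi'(t_p)}\}$ and $\psi^*=\max_{1/k\le p\le1}p\,\psi(p)$. Then $\psi^*\le\calR(k,m)\le(1+\log k)\psi^*$.
\item[(e)] For fixed $\Omega$, the laws of $\bb$ under two filter outputs $\by,\by'$ are at squared total variation distance at most $\sum_{j\in\Omega}(y_j-y_j')^2\max_t\calI(t)$, where the $j$-th maximum is over $t$ between $y_j$ and $y'_j$.
\end{itemize}
\end{lemma}

We need the upper half of the restricted isometry property of subsampled Fourier matrices.

\begin{lemma}[\cite{RV}; {\cite[Theorem~12.32]{FR}}]\label{lem:rip}
Let $1\le d\le n$, and let $\omega_1,\dots,\omega_M$ be i.i.d.~uniform on $[n]$, where $M\ge Cd(\log^4n+\log\frac1\eta)$. With probability at least $1-\eta$, every $d$-sparse $\bz$ satisfies $\sum_{l\le M}|\tilde z_{\omega_l}|^2\le2Mn^{-2}\|\bz\|_2^2$.
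\end{lemma}

We also use symmetrization and the following standard facts~\cite{LT,BLM}.
\begin{itemize}
\item {\em Gaussian isoperimetry:} if $\bbP(\bg\in E)\ge\frac12$, then $\bbP(\mathrm{dist}(\bg,E)>t)\le e^{-t^2/2}$.
\item {\em Sudakov--Fernique:} if the increments of a centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.
\item {\em Change of measure:} $\bbE_\mu[h]\le D_{\rm KL}(\mu\|\mu')+\log\bbE_{\mu'}[e^h]$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:key}}

We round each signal randomly to a point of $\calM$, looking only at the strong frequencies. The rounding is stable in relative entropy, and it does not know which of the other frequencies are very weak. Combining such stability with a change of measure is a familiar device in learning theory; see, e.g.,~\cite{XR}.

\textbf{A stable rounding}: For $\bx,\bz\in\calM$ and $I\subseteq\calF$, let
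\[
\ell_\omega(\bx,\bz)=1-e^{-|X_\omega-Z_\omega|^2/a^2},\qquad d_I(\bx,\bz)=\sum_{\omega\in I}\ell_\omega(\bx,\bz).
\]
Then $\ell_\omega\le\min\{1,|X_\omega-Z_\omega|^2/a^2\}\le2\ell_\omega$. Since the Gaussian kernel is positive definite, each $d_I$ is a squared Euclidean distance. In particular, for $U=\calF\setminus S_1$, there is a map $\iota:\calM\to\bbR^{|\calM|}$, depending on $\bg$ only through $U$, such that $\|\iota(\bx)-\iota(\bz)\|_2^2=d_U(\bx,\bz)$.

Let $\bw$ be standard Gaussian in $\bbR^{|\calM|}$. Let $\mu_\bx$ be the law of the point $\bz\in\calM$ for which $\iota(\bz)$ is nearest to $\iota(\bx)+\bw$, with ties broken in a fixed order. Then
\begin{equation}\label{eq:round}
D_{\rm KL}(\mu_\bx\|\mu_{\bx'})\le\tfrac12d_U(\bx,\bx'),\qquad\mu_\bx(\bz)\le e^{-d_U(\bx,\bz)/8}.
\end{equation}
The first bound is the data processing inequality. The second holds because selecting $\bz$ requires $\langle\bw,\iota(\bz)-\iota(\bx)\rangle\ge\frac12d_U(\bx,\bz)$. Define
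\[
\Gamma(\bx)=\log\bbE_{\bz\sim\mu_\bx}\big[e^{d_{S_s}(\bx,\bz)}\big]\ge0,\qquad\calM'=\{\bx\in\calM:\Gamma(\bx)\le200sH/\eta\}.
\]

\textbf{Comparing two signals}: By the triangle inequality, Jensen's inequality, and a change of measure,
\[
d_{S_s}(\bx,\bx')\le2\bbE_{\mu_\bx}[d_{S_s}(\bx,\bz)]+2\bbE_{\mu_\bx}[d_{S_s}(\bx',\bz)]\le2\Gamma(\bx)+2\Gamma(\bx')+d_U(\bx,\bx').
\]
Since $|\gamma_\omega|>1$ on $U$, \eqref{eq:diag} gives $a^2d_U(\bx,\bx')\le\|\bC_\bg(\bx-\bx')\|_{L^2}^2$. This proves~\eqref{eq:key}.

\textbf{A fixed signal is retained}: Fix $\bx$. Each $\omega\in\calF$ belongs to $U$ independently with probability $1/e$, so
\[
\bbE\big[e^{-d_U(\bx,\bz)}\big]=\prod_{\omega\in\calF}\big(1-e^{-1}(1-e^{-\ell_\omega})\big)\le e^{-d_\calF(\bx,\bz)/5}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-H}$ we have $d_\calF(\bx,\bz)\le5d_U(\bx,\bz)+10H$ for all $\bz\in\calM$. Condition on such a set $U$, which fixes $\mu_\bx$. Each $\omega\in\calF\setminus U$ now belongs to $S_s$ independently with probability $\frac{1-e^{-s}}{1-e^{-1}}\le2s$. Using $e^\ell-1\le2\ell$ on $[0,1]$, we obtain
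\[
\bbE\big[e^{\Gamma(\bx)}\,\big|\,U\big]\le\bbE_{\mu_\bx}\big[e^{4sd_\calF(\bx,\bz)}\big]\le e^{40sH}\Big(\bbE_{\mu_\bx}\big[e^{d_U(\bx,\bz)/8}\big]\Big)^{160s}\le e^{200sH}.
\]
The second step uses Jensen's inequality with $160s\le1$, and the third uses~\eqref{eq:round}. Hence $\bbE[\Gamma(\bx)\mid U]\le200sH$, and Markov's inequality completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Lambda=(\log n)/\delta\ge2$, and write $A\lessapprox A'$ if $A\le\Lambda^CA'$. It suffices to obtain failure probability $C\delta$, since $\delta$ can then be rescaled. The symbols used below are collected in Appendix~\ref{app:table}.

\textbf{Reductions}: Let $\calM\subseteq\calK$ be a $\frac\delta n$-net of size at most $(1+2Lrn/\delta)^k$, and set
\[
H=\log|\calM|+\log(n/\delta)\lessapprox k_L.
\]
Since $\calR(k_L,m)\ge c\min\{1,k_L/m\}$, the theorem is trivial unless $H\le cm$ for a small constant $c$, which we now assume. Replacing $\bx^*$ by its nearest net point changes the law of $(\bg,\Omega,\bb)$ by at most $Cm\delta/n\le C\delta$ in total variation, because $\phi$ is Lipschitz. It changes the error by at most $1/n$. We may therefore assume that $\bx^*\in\calM$.

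Next, the decoder keeps only a uniformly random subset of $\Omega$ whose size is ${\rm Binomial}(n,\frac m{2n})$. This is possible except with probability $e^{-m/6}\le\delta$. Renaming $m/2$ as $m$, which changes $\calR$ by at most a factor of two, we may assume that each $j\in[n]$ belongs to $\Omega$ independently with probability $m/n$.

We need three further lemmas. The first separates large and small coefficients, in the spirit of~\cite{KW}. Its bounds are in terms of the filtered vector, so they remain useful when the filter is ill-conditioned.

\begin{lemma}\label{lem:split}
With probability at least $1-2\delta$, every $\bu=\bC_\bg\bv$ with $\bv\in\calM-\calM$ is a sum $\bu^\sharp+\bu^\flat$ of real vectors with
\[
\|\tilde\bu^\sharp\|_1\le C\sqrt H\,\|\bu\|_{L^2},\qquad\|\bu^\flat\|_\infty\le C\sqrt{\log n}\,\|\bu\|_{L^2}.
\]
In particular, $\|\bu\|_\infty^2\le C_0H\|\bu\|_{L^2}^2$ for a constant $C_0\ge1$.
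\end{lemma}
\begin{proof}
Fix $\bv$ and let $d=\lceil20H\rceil$. If $V$ has at most $d$ nonzero entries in $\calF$, take $\bu^\flat=\mathbf0$ and use Cauchy--Schwarz. Otherwise, let $I\subseteq\calF$ index the $d$ largest $|V_\omega|$, and let $t=\min_{\omega\in I}|V_\omega|>0$. Write $\bv=\bv_1+\bv_2$, where $\bv_1$ is the part of $\bv$ on $\pm I$ and the real frequencies. The Fourier coefficients of $\bC_\bg\bv_1$ have $\ell_1$ norm at most $\sqrt{2d+2}\,\|\bu\|_{L^2}$.

Let $c_\omega=\min\{1,|V_\omega|^2/t^2\}$ and $W=\sum_{\omega\in\calF}c_\omega\ge d$. Since $1+c_\omega\ge2^{c_\omega}$,
\[
\bbP\Big(\sum_{\omega\in\calF}c_\omega|\gamma_\omega|^2\le\frac W2\Big)\le e^{W/2}\prod_{\omega\in\calF}\frac1{1+c_\omega}\le e^{W/2}2^{-W}\le e^{-3H}.
\]
Outside this event, $\|\bu\|_{L^2}^2\ge t^2W\ge\frac12\|\bv_2\|_2^2$.

The set of $\bg'$ with $\|\bC_{\bg'}\bv_2\|_\infty\le\sqrt{2\log(4n)}\,\|\bv_2\|_2$ has Gaussian measure at least $\frac12$. By isoperimetry, except with probability $e^{-3H}$, we have $\bg=\bg'+\bh$ with $\bg'$ in this set and $\|\bh\|_2\le\sqrt{6H}$. By~\eqref{eq:diag} and Cauchy--Schwarz, the Fourier coefficients of $\bC_\bh\bv_2$ have $\ell_1$ norm at most $\|\bh\|_2\|\bv_2\|_2$. We take $\bu^\flat=\bC_{\bg'}\bv_2$ and $\bu^\sharp=\bC_\bg\bv_1+\bC_\bh\bv_2$, and conclude by a union bound over at most $e^{2H}$ differences.
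\end{proof}

For $\bg$ in this event, fix such decompositions. Let $\|\cdot\|_*$ be the norm whose unit ball is the symmetric convex hull of the vectors $(\cos\frac{2\pi j\omega}n)_j$ and $(\sin\frac{2\pi j\omega}n)_j$ for $\omega\in[n]$, together with the vectors $\bu^\flat/(\sqrt H\|\bu^\flat\|_\infty)$ for all nonzero $\bu^\flat$. Then
\begin{equation}\label{eq:norm}
\|\bff\|_*\le\sqrt2\,\|\tilde\bff\|_1\quad\text{for }\bff\in\bbR^n,\qquad\|\bu\|_*\lessapprox\sqrt H\|\bu\|_{L^2}\quad\text{for }\bu\in\bC_\bg(\calM-\calM).
\end{equation}
Let $Q=\sqrt{2\log(2n/\delta)}$.

\begin{lemma}\label{lem:mult}
Fix $\bg$ as above. Let $(\zeta_j)_{j\in[n]}$ be independent and centered, and let $\Psi_j:\bbR^2\to\bbR$ be $\nu_j$-Lipschitz with $\Psi_j(0,0)=0$. With probability at least $1-\delta$, for all $\bu,\bff$ of $L^2$ norm at most $2Q$,
\[
\Big|\sum_j\zeta_j\Psi_j(u_j,f_j)\Big|\lessapprox\Sigma\,\Big(\|\bu\|_*+\|\bff\|_*+\frac1n\Big),\qquad\text{where }\Sigma^2=\sum_j\nu_j^2\,\bbE[\zeta_j^2].
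\]
\end{lemma}
\begin{proof}
Let $z_j,z_j'$ be i.i.d.~standard normal. The Gaussian maximal inequality, applied separately to the two families of vectors that define $\|\cdot\|_*$, gives for every $\bw\in\bbR^n$ that
\[
\bbE\sup_{\|\bff\|_*\le1}\sum_jz_jw_jf_j\le C\sqrt{\log n}\,\|\bw\|_2.
\]
Consider the supremum of the sum in the lemma over $\|\bu\|_*+\|\bff\|_*\le\varrho$. By symmetrization, replacing $\zeta_j$ by $z_j\zeta_j$ costs a constant factor in expectation. So does removing the absolute value, since the process vanishes at the origin. Conditionally on $(\zeta_j)$, the Sudakov--Fernique inequality compares this process with $\sum_j\zeta_j\nu_j(z_ju_j+z_j'f_j)$. The expected supremum is thus at most $C\varrho\Sigma\sqrt{\log n}$. Now apply Markov's inequality and a union bound over the $O(\log(nQ))$ dyadic values of $\varrho$ in $[\frac1n,CQ\sqrt n]$, which suffice by~\eqref{eq:norm}.
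\end{proof}

The next lemma shows that vectors with spectrum in the weak frequencies are nearly bounded. Its last step is a truncation argument of the kind used in~\cite{LV}.

\begin{lemma}\label{lem:clip}
Let $s\in(0,1]$, and let $B=C\Lambda^2$ with $C$ large. With probability at least $1-2\delta/n$, every $\bff\in\bbR^n$ with $\|\bff\|_{L^2}=1$ and spectrum in $\pm S_s$ satisfies $\|\bff-[\bff]_B\|_{L^2}^2\lessapprox s+\frac1n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rip} with $d=\lceil sn\rceil$, $\eta=\delta/n$ and $M=\lceil Cd\Lambda^4\rceil$. A ${\rm Poisson}(sn)$ number of uniform samples hits each frequency independently with probability $1-e^{-s}$, and this number exceeds $M$ with probability at most $e^{-M}\le\delta/n$. Outside that event, we can therefore couple $S_s$ to be a subset of $\{\omega_1,\dots,\omega_M\}$.

Let $P$ be the projection onto the frequencies $\pm S_s$. If we split $\bz\in\bbR^n$ into blocks of $d$ entries in order of decreasing magnitude, the $\ell_2$ norms of the blocks sum to at most $\|\bz\|_2+\|\bz\|_1/\sqrt d$. Hence
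\[
\|P\bz\|_{L^2}\le2\sqrt{M/n}\,\|\bz\|_{L^2}+2\sqrt{M/d}\,\|\bz\|_{L^1}.
\]
For $\bz=\bff-[\bff]_B$, we also have $\|\bz\|_{L^2}^2+B\|\bz\|_{L^1}=\langle\bff,\bz\rangle_n\le\|P\bz\|_{L^2}$. Since $B\ge2\sqrt{M/d}$, it follows that $\|\bz\|_{L^2}\le2\sqrt{M/n}$.
\end{proof}

\textbf{Overview of the proof}: The decoder first prunes $\calM$ using $\bg$ alone. It then selects a point that passes a family of tests against every remaining point, as in estimation by pairwise testing~\cite{Birge}. The tests divide each residual by a secant slope of $\phi$, which makes their means exactly linear in the filtered error wherever the quantizer is not saturated. One test bounds the norm of the filtered error. Lemma~\ref{lem:key} then leaves few large errors at each level of weak frequencies, and one more test per level controls these.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{The saturation level}: Let $p_0=\delta/(4C_0H)$, and let $T$ be the largest $t\in[0,t_{p_0}]$ with $\phi'(t)\ge H/m$. Such a $t$ exists because $H\le cm$. Define
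\[
p=\bbP(|g|>T),\qquad q(t)=\frac1{\max\{\phi'(t),\phi'(T)\}},\qquad\rho=\frac Hm\,\bbE[q(g)].
\]
Either $T=t_{p_0}$ or $\phi'(T)=H/m$, and therefore
\begin{equation}\label{eq:cases}
p=p_0\quad\text{or}\quad p\le\rho.
\end{equation}
In both cases, $\rho=\bbE\min\{1,\frac H{m\phi'(\min\{|g|,t_{p_0}\})}\}$. Since $H\lessapprox k_L$ and $1/p_0\lessapprox k_L$, Lemma~\ref{lem:noise}(c) gives $\rho\lessapprox\calR(k_L,m)$. It thus suffices to show that $\|\hat\bx-\bx^*\|_2^2\lessapprox\rho$, and we may assume that $\rho\le2^{-8}$. Note also that $\rho\ge cH/m\ge c/n$.

\textbf{The weights}: For $t,t'\in[-Q,Q]$, let $\phi[t,t']=\int_0^1\phi'(t+\theta(t'-t))\,d\theta$ be the secant slope, and set
\[
w(t,t')=\frac1{\max\{\phi[t,t'],\phi'(T)\}},\qquad\chi(t,t')=w(t,t')\,\phi[t,t'].
\]
Both functions are symmetric. We have $0\le\chi\le1$, with $\chi=1$ when $|t|,|t'|\le T$, and
\begin{equation}\label{eq:linear}
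(\phi(t)-\phi(t'))\,w(t,t')=\chi(t,t')\,(t-t').
\end{equation}
Restricting the integral to $\theta\le1/(2Q^2)$ and using Lemma~\ref{lem:noise}(a) gives $\phi[t,t']\ge c\phi'(t)/Q^2$. The same lemma shows that $\log\phi[t,t']$ is $CQ$-Lipschitz in $t'$, and hence so are $\log w$ and $\log\chi$. Therefore,
\begin{equation}\label{eq:lip}
w(t,t')\le CQ^2q(t),\qquad{\rm Lip}\big(w(t,\cdot)\big)\le CQ^3q(t),\qquad{\rm Lip}\big(\chi(t,\cdot)\big)\le CQ.
\end{equation}

\textbf{The decoder}: Let $\calD$ be the set of powers of two in $(\rho/2,2^{-8}]$, so that $|\calD|\le C\log n$. For $s\in\calD$, let $\calM_s$ be the subset given by Lemma~\ref{lem:key} with $\eta=\delta/|\calD|$ and $a=a_s:=\sqrt{\rho/(sH)}$. Call $\bx\in\calM$, with $\by=\bC_\bg\bx$, {\em admissible} if
\begin{equation}\label{eq:adm}
\|\by\|_\infty\le Q,\qquad\frac{|\{j:|y_j|>T\}|}n\le\frac p\delta,\qquad\sum_{\omega\in S_\rho}|X_\omega|^2\le\frac\rho\delta,\qquad\bx\in\bigcap_{s\in\calD}\calM_s.
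\end{equation}
For admissible $\bx,\bx'$ with images $\by,\by'$, define
\begin{align*}
\Delta(\bx,\bx';\bff)&=\frac1m\sum_{j\in\Omega}(b_j-\phi(y_j))\,w(y_j,y_j')\,[f_j]_1,\\
\tau(\bu,\bff)&=\Lambda^{C_1}\sqrt\rho\,\Big(\|\bu\|_{L^2}+\frac{\|\bff\|_*}{\sqrt H}+\frac1n\Big),
\end{align*}
where $C_1$ is a large constant. The decoder returns any admissible $\bx$ such that $|\Delta(\bx,\bx';\bff)|\le\tau(\by-\by',\bff)$ for all admissible $\bx'$ and all $\bff$ with $\|\bff\|_{L^2}\le1$. If there is none, or if the event of Lemma~\ref{lem:split} fails, it returns an arbitrary point.

\textbf{Useful high-probability events}: With probability at least $1-C\delta$ over $\bg$, all of the following hold:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:split}, and that of Lemma~\ref{lem:clip} for each $s\in\calD$;
\item $|\gamma_\omega|\ge\delta$ at the real frequencies;
\item $\bx^*$ is admissible, and $\frac1{mn}\sum_jq(y_j^*)\le\frac\rho{\delta H}$.
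\end{itemize}
The last item follows from Lemma~\ref{lem:key}, a Gaussian tail bound and Markov's inequality, since each $y_j^*$ is standard normal and $\bbP(\omega\in S_\rho)\le\rho$. Fix such a $\bg$.

For admissible $\bx$, write $\bu=\by^*-\by$, and let $\chi\bu$ have entries $\chi(y_j^*,y_j)u_j$. We apply Lemma~\ref{lem:mult} twice. First, $\Delta(\bx^*,\bx;\bff)=\sum_j\zeta_j\Psi_j(u_j,f_j)$ with
\[
\zeta_j=\frac{\mathbf 1\{j\in\Omega\}}m(b_j-\phi(y_j^*)),\qquad\Psi_j(u,f)=w\big(y_j^*,[y_j^*-u]_Q\big)\,[f]_1.
\]
By Lemma~\ref{lem:noise}(b), $\bbE[\zeta_j^2]\le\frac{C\phi'(y_j^*)}{mn}\le\frac C{mn\,q(y_j^*)}$. By~\eqref{eq:lip}, $\nu_j\lessapprox q(y_j^*)$. Hence $\Sigma^2\lessapprox\rho/H$. Second, \eqref{eq:linear} gives
\[
\Delta(\bx,\bx^*;\bff)-\Delta(\bx^*,\bx;\bff)-\langle\chi\bu,[\bff]_1\rangle_n=\sum_j\Big(\frac{\mathbf 1\{j\in\Omega\}}m-\frac1n\Big)\chi(y_j^*,y_j)\,(y_j^*-y_j)\,[f_j]_1.
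\]
Writing again $y_j=[y_j^*-u_j]_Q$, this is a sum of the same form with $\nu_j\le CQ^2$ and $\bbE[\zeta_j^2]\le\frac1{mn}$. Hence $\Sigma^2\lessapprox1/m\lessapprox\rho/H$.

In view of~\eqref{eq:norm}, we conclude that if $C_1$ is large, then with probability at least $1-2\delta$,
\[
|\Delta(\bx^*,\bx;\bff)|\le\tau(\bu,\bff)\qquad\text{and}\qquad|\Delta(\bx,\bx^*;\bff)-\langle\chi\bu,[\bff]_1\rangle_n|\le\tau(\bu,\bff)
\]
for all admissible $\bx$ and all $\|\bff\|_{L^2}\le1$. The first inequality says that $\bx^*$ passes the tests, so the output $\hat\bx$ is admissible and passes them too. From now on, let $\bv=\bx^*-\hat\bx$ and $\bu=\bC_\bg\bv$. The tests of $\hat\bx$ against $\bx^*$, combined with the second inequality, yield
\begin{equation}\label{eq:test}
|\langle\chi\bu,[\bff]_1\rangle_n|\le2\tau(\bu,\bff)\qquad\text{whenever }\|\bff\|_{L^2}\le1.
\end{equation}
By~\eqref{eq:adm}, $\chi\bu$ agrees with $\bu$ outside a set of at most $2pn/\delta$ indices. The rest of the argument is deterministic.

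\textbf{Bounding the filtered error}: Taking $\bff=\bu/(2Q)$ in~\eqref{eq:test} and using~\eqref{eq:norm}, we obtain $\langle\chi\bu,\bu\rangle_n\lessapprox\sqrt\rho\,\|\bu\|_{L^2}+\rho$. In addition,
\[
\|\bu\|_{L^2}^2\le\langle\chi\bu,\bu\rangle_n+\frac{2p}\delta\|\bu\|_\infty^2.
\]
If $p=p_0$, the last term is at most $\frac12\|\bu\|_{L^2}^2$ by Lemma~\ref{lem:split}. If $p\le\rho$, it is at most $8Q^2\rho/\delta$. In both cases of~\eqref{eq:cases}, it follows that
\begin{equation}\label{eq:filtered}
\|\bu\|_{L^2}^2\lessapprox\rho.
\end{equation}

\textbf{Bounding the error at the weak frequencies}: By~\eqref{eq:key} and~\eqref{eq:filtered}, there is a constant $C_2$ such that
\begin{equation}\label{eq:trunc}
\sum_{\omega\in S_s}\min\{|V_\omega|^2,a_s^2\}\le\Lambda^{C_2}\rho\qquad\text{for all }s\in\calD.
\end{equation}
In particular, at most $\Lambda^{C_2}sH$ frequencies in $S_s$ have $|V_\omega|>a_s$.

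Let $s_0$ be the largest $s\in\calD$ such that $s\le\rho$ or $\Lambda^{C_2}sH<1$. Then
\begin{equation}\label{eq:bottom}
\sum_{\omega\in S_{s_0}}|V_\omega|^2\lessapprox\rho.
\end{equation}
In the first case, this follows from the third condition in~\eqref{eq:adm}. In the second case, it follows from~\eqref{eq:trunc}, in which no term is truncated.

Now let $s\in\calD$ with $s>s_0$. Then $\rho<s$ and $p_0\le1/H\lessapprox s$, so $p\lessapprox s$ by~\eqref{eq:cases}. Let
\[
I=\{\omega\in S_s\setminus S_{s/2}:|V_\omega|>a_s\},
\]
and suppose that $I$ is nonempty. Let $\bu_I$ be the projection of $\bu$ onto the frequencies $\pm I$, and let $\bff=\bu_I/\|\bu_I\|_{L^2}$. By~\eqref{eq:norm}, $\|\bff\|_*\le2\sqrt{|I|}\lessapprox\sqrt{sH}$. Therefore,
\begin{align*}
\|\bu_I\|_{L^2}&=\langle\chi\bu,[\bff]_B\rangle_n+\langle\bu-\chi\bu,[\bff]_B\rangle_n+\langle\bu,\bff-[\bff]_B\rangle_n\\
&\lessapprox\sqrt\rho\,(\sqrt\rho+\sqrt s)+\sqrt{p\rho}+\sqrt{s\rho}\ \lessapprox\ \sqrt{s\rho}.
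\end{align*}
Here the first term is bounded by~\eqref{eq:test} applied to $\bff/B$, the second by Cauchy--Schwarz, and the third by Lemma~\ref{lem:clip}, each in combination with~\eqref{eq:filtered}. Since $|\gamma_\omega|^2>s/2$ on $I$, we obtain $\sum_{\omega\in I}|V_\omega|^2\lessapprox\rho$. Together with~\eqref{eq:trunc}, this gives
\begin{equation}\label{eq:band}
\sum_{\omega\in S_s\setminus S_{s/2}}|V_\omega|^2\lessapprox\rho.
\end{equation}

\textbf{Combining terms}: At the real frequencies, and at those with $|\gamma_\omega|^2>2^{-8}$, we have $|V_\omega|\lessapprox|\tilde u_\omega|$, so~\eqref{eq:filtered} bounds their contribution. Adding~\eqref{eq:bottom} and the $O(\log n)$ bounds~\eqref{eq:band}, and using $|V_{-\omega}|=|V_\omega|$, we obtain $\|\bv\|_2^2\lessapprox\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each part, we draw $\bx^*$ from a distribution on $\calK_k$ that depends on neither $\bg$ nor $\Omega$, and we bound the average probability of error for each fixed $\Omega$. We may assume that $\hat\bx$ lies in the span of $\calK_k$. For $\bx$ in this span, let
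\[
y_\bx(\theta)=\sum_{0<|\omega|\le k/2}\gamma_\omega X_\omega e^{\ii\omega\theta},
\]
so that the quantizer sees $y_\bx$ at the sampling points $2\pi j/n$, $j\in\Omega$. We use Bernstein's inequality $\|y'\|_\infty\le d\|y\|_\infty$ for trigonometric polynomials of degree $d$. It implies that $\|y\|_\infty$ is at most twice the maximum of $|y|$ over $7d$ equally spaced points.

\begin{proof}[Proof of part (i)]
The idea is to hide short wave packets under the peaks of a slowly varying output, where the bits carry little information. Set
\[
J=\lceil\log m\rceil+2,\qquad N=\lfloor k/(6J)\rfloor,\qquad K=\lfloor N/J\rfloor.
\]
If $K<1000$, then $k\le CJ^2$, and Lemma~\ref{lem:noise}(c) gives $\calR(k,m)\le Ck^{1+3\kappa}/m\le J^C/m$. By Lemma~\ref{lem:noise}(b) and~(e), two points of $\calK_k$ at distance $c/\sqrt m$ induce laws of $(\bg,\bb)$ within total variation distance $0.1$, which proves the claim.

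We now assume that $K\ge1000$, so that $N$ is of order $k/J$ and $K$ is of order $k/J^2$. By Lemma~\ref{lem:noise}(c) and~(d), there is $p\in[1000/K,1]$ with
\begin{equation}\label{eq:level}
p\,\psi(p)\ge J^{-C}\calR(k,m).
\end{equation}
Note that $t_p\le C\sqrt J$.

\textbf{The signal distribution}: Let $\bx_0$ have Fourier coefficients $(2K)^{-1/2}$ on $0<|\omega|\le K$, and zero elsewhere. The covariance of $y_{\bx_0}$ at lag $\theta$ is $\frac1K\sum_{\omega=1}^K\cos(\omega\theta)$. Its values at the points $\theta_l=2\pi l/K$, $l\in[K]$, are therefore i.i.d.~standard normal.

Let $\mathcal V$ be the space of real signals with spectrum in $\{JN<|\omega|<3JN\}$. Let $\alpha^2=c_1J^{-4}\psi(p)$, with $c_1$ small. Draw $\bv$ uniformly from the sphere of radius $\alpha$ in $\mathcal V$, and set
\[
\bx^*=\sqrt{1-\alpha^2}\,\bx_0+\bv\in\calK_k.
\]

\textbf{Wave packets}: The trigonometric polynomial
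\[
h(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^{2J}\cos(2JN\theta)=\sum_\omega\tilde h_\omega e^{\ii\omega\theta}
\]
has spectrum in $\{JN<|\omega|<3JN\}$, and satisfies $h(0)=1$ and $|h|\le1$. Comparison with the Fej\'er kernel gives $\sum_\omega|\tilde h_\omega|^2\le1/N$. For $9/N\le|\theta|\le\pi$, we have $|h(\theta)|\le(\pi/9)^{2J}\le m^{-2}$. Define $\beta>0$ by $\beta^{-2}=\sum_\omega|\tilde h_\omega|^2/|\gamma_\omega|^2$. Then for each $l$, there is a unit vector $\bd_l\in\mathcal V$ with $y_{\bd_l}=\beta h(\cdot-\theta_l)$.

The windows $W_l=\{\theta:|\theta-\theta_l|<9/N\}$ are disjoint, since $K\le N/3$. At least half of them contain at most $2m/K$ sampling points. Let $\calL$ be the set of indices of such windows for which also $|y_{\bx_0}(\theta_l)|\ge t_p$.

\textbf{Useful high-probability events}: With probability at least $0.9$ over $\bg$,
\begin{gather*}
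|\calL|\ge Kp/4,\qquad\max_{0<|\omega|\le k/2}|\gamma_\omega|^2\le CJ,\qquad\beta^2\ge cN/J,\\
\|y_{\bx_0}\|_\infty\le C_3\sqrt J,\qquad\bbP_\bv\big(\|y_\bv\|_\infty>C_3\alpha\sqrt J\big)\le0.01.
\end{gather*}
The first bound is a Chernoff bound, and the second is a union bound. For the third, all $|\gamma_\omega|^2$ with $0<|\omega|\le k/2$ exceed $1/(100k)$ with probability $0.99$. The expectation of $|\gamma_\omega|^{-2}$ over this range is at most $CJ$, so Markov's inequality applies. For the last two, $y_\bx(\theta)\sim\calN(0,\|\bx\|_2^2)$ for fixed $\bx$ and $\theta$. We take a union bound over $7k$ points, and for $\bv$ we then use Fubini's theorem and Markov's inequality. Fix such a $\bg$.

\textbf{Each peak hides one coefficient}: Fix $l\in\calL$. The reflection $\bv'=\bv-2\langle\bv,\bd_l\rangle\bd_l$ preserves the law of $\bv$. It changes the filter output by $a_lh(\cdot-\theta_l)$, where $a_l=-2\beta\langle\bv,\bd_l\rangle$. Since $\dim\mathcal V\le k$, the event
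\[
\max\{\|y_\bv\|_\infty,\|y_{\bv'}\|_\infty\}\le C_3\alpha\sqrt J,\qquad|\langle\bv,\bd_l\rangle|\ge c\alpha/\sqrt k
\]
has probability at least $0.9$, and it is invariant under the reflection. On this event, $c_2\alpha/J\le|a_l|\le2C_3\alpha\sqrt J$.

By Bernstein's inequality, $y_{\bx_0}$ varies by at most $CK\sqrt J/N\le C/\sqrt J$ on $W_l$. The filter outputs for $\bv$ and $\bv'$ thus both stay within $C/\sqrt J$ of $y_{\bx_0}(\theta_l)$ on $W_l$. By Lemma~\ref{lem:noise}(a) and~(b), the Fisher information in this range is at most $C\sqrt J\phi'(t_p)$. By Lemma~\ref{lem:noise}(e), the squared total variation distance between the two laws of $\bb$ is at most
\[
C\alpha^2J\Big(\frac mK\sqrt J\,\phi'(t_p)+m\cdot m^{-4}\Big)\le Cc_1\le0.01.
\]
Hence the probabilities that $y_{\hat\bx}(\theta_l)$ has error at least $|a_l|/2$, under $\bv$ and under $\bv'$, sum to at least $0.9$. Averaging over $\bv$, we obtain
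\[
\bbP\Big(|y_{\hat\bx}(\theta_l)-y_{\bx^*}(\theta_l)|\ge\frac{c_2\alpha}{2J}\ \Big|\ \bg\Big)\ge0.4.
\]

\textbf{Combining terms}: The fraction of indices $l\in\calL$ at which this error occurs has mean at least $0.4$, so it is at least $0.1$ with conditional probability at least $\frac13$. Let $z=y_{\hat\bx}-y_{\bx^*}$, with coefficients $\tilde z_\omega$. With overall probability at least $0.3$,
\[
\frac{cKp\alpha^2}{J^2}\le\sum_{l\in[K]}|z(\theta_l)|^2=K\sum_{i\in[K]}\Big|\sum_{\omega\equiv i\ ({\rm mod}\ K)}\tilde z_\omega\Big|^2\le3k\sum_\omega|\tilde z_\omega|^2\le CkJ\|\hat\bx-\bx^*\|_2^2.
\]
Thus $\|\hat\bx-\bx^*\|_2^2\ge cJ^{-9}p\,\psi(p)$, and~\eqref{eq:level} completes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\alpha=10^{-3}$. Take $X^*_{\pm1}=\sqrt{(1-\alpha^2)/2}$, let $X^*_3=\overline{X^*_{-3}}$ have modulus $\alpha/\sqrt2$ and uniform phase, and set the other coefficients to zero. Given $\bg$, after a known translation and positive scaling, the filter output is
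\[
\sin\theta+\epsilon\cos(3\theta-\vartheta),\qquad\epsilon=\frac{\alpha|\gamma_3|}{\sqrt{1-\alpha^2}\,|\gamma_1|},
\]
where $\vartheta$ is uniform. With probability at least $0.9$, we have $\epsilon\le0.01$. The output then has exactly two zeros, $\theta_0$ and $\theta_0+\pi$, where $|\theta_0|\le0.011$, and it is positive on $(\theta_0,\theta_0+\pi)$. The law of $\bb$ depends on $\vartheta$ only through $\theta_0=\theta_0(\vartheta)$.

The map $\vartheta\mapsto6\theta_0(\vartheta)-\vartheta$ preserves $\theta_0$, and is therefore an involution. Implicit differentiation gives $|\theta_0'(\vartheta)|\le0.011$, so the derivative of the involution has modulus at most $1.07$. The two signals that it pairs are at distance $2\alpha|\sin(\vartheta-3\theta_0)|$. The set on which this distance is at least $0.2\alpha$ is invariant, and has probability at least $0.9$. For each pair in this set, the two probabilities of an error of at least $0.1\alpha$ sum to at least one. Such an error therefore has overall probability at least $0.9\cdot0.9/2.07>\frac14$.
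\end{proof}

\section{Conclusion and Future Work}

We have characterized, up to logarithmic factors, the minimax error of 1-bit CS with generative priors from a randomly subsampled Gaussian convolution without sign flips. The poor conditioning of the filter does not affect the rate of non-uniform recovery. What the sign flips provide is protection against saturation, which is needed when the noise has lighter tails than the quantizer input.

The main open problem is to attain~\eqref{eq:upper} efficiently, for instance given a projection or posterior sampling oracle for the prior. We have not optimized the powers of $\log n$ and $1/\delta$, and we have not treated adversarial corruptions or an unknown noise distribution.

\appendices

\section{Proofs of Lemma~\ref{lem:noise} and Corollary~\ref{cor}}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Monotonicity and~(a) are immediate from the assumptions.

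For~(b), let $t\ge0$, and note that $2\bbP(e_j>t)\le1-\phi(t)^2\le4\bbP(e_j>t)$. Log-concavity gives $f_e(t+s)f_e(0)\le f_e(t)f_e(s)$ for $s\ge0$, and integrating over $s$ gives $\bbP(e_j>t)\le Cf_e(t)$. Integrating $f_e$ over $[t,t+\frac1{1+t}]$ and using~(a) gives $\bbP(e_j>t)\ge cf_e(t)/(1+t)$. Finally, $\calI$ is bounded because $tf_e(t)\le\frac12$.

For~(c), the Gaussian hazard rate satisfies $-\frac d{dt}\log\bbP(|g|>t)\ge\max\{t,\sqrt{2/\pi}\}\ge\frac{1+t}3$. Hence
\[
\log\frac{\phi'(t_{p'})}{\phi'(t_p)}\le\kappa\int_{t_{p'}}^{t_p}(1+t)\,dt\le3\kappa\log\frac{p'}p.
\]

For~(d), we have $\calR(k,m)=\frac1k\psi(\frac1k)+\int_{1/k}^1\psi(p)\,dp$. The lower bound holds because $\psi$ is non-increasing, and the upper bound because $\psi(p)\le\psi^*/p$.

For~(e), the curve $t\mapsto\big(\sqrt{(1+\phi(t))/2},\sqrt{(1-\phi(t))/2}\big)$ has speed $\frac12\sqrt{\calI(t)}$, which bounds the Hellinger distance for a single bit. The squared Hellinger distance is subadditive over products, and it dominates the squared total variation distance.
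\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:noise}(c), $\calR(k_L,m)\le(k_L/k)^{1+3\kappa}\calR(k,m)$. In view of the two theorems, it remains to evaluate $\calR(k,m)$. For logit noise, $\phi'(t)\ge ce^{-|t|}$, so $\bbE[1/\phi'(g)]<\infty$ and $\calR(k,m)=\Theta(k/m)$. For Gaussian noise, $\phi'(t)$ is proportional to $e^{-t^2/(2\sigma^2)}$, and $p\le e^{-t_p^2/2}\le C(1+t_p)p$. By Lemma~\ref{lem:noise}(d), up to powers of $\log k$, $\calR(k,m)$ equals
\[
\max_{1/k\le p\le1}\min\Big\{p,\ \frac km\,p^{1-1/\sigma^2}\Big\}.
\]
For $\sigma\ge1$, the maximum is attained at $p=1$. For $\sigma<1$, it is attained at $p=\max\{(k/m)^{\sigma^2},1/k\}$, which gives the stated value.
\end{proof}

\section{Table of Notation for the Proof of Theorem~\ref{thm:upper}}\label{app:table}

\begin{center}
\begin{tabular}{|c|l|}\hline
$\calM$, $H$ & Net of the prior, and $\log|\calM|+\log(n/\delta)$\\\hline
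$\Lambda$, $\lessapprox$ & $(\log n)/\delta$, and inequality up to a power of $\Lambda$\\\hline
$S_s$, $a_s$, $\calD$ & Weak frequencies, the threshold for a large error, and the set of levels $s$\\\hline
$Q$, $B$ & Bound on admissible filter outputs, and the clipping level for test vectors\\\hline
$T$, $p$ & Saturation level, and the probability that $|g|$ exceeds it\\\hline
$q$, $w$, $\chi$ & Truncated inverse slope, its secant version, and the factor in~\eqref{eq:linear}\\\hline
$\rho$ & Target squared error $\frac Hm\bbE[q(g)]$\\\hline
$\Delta$, $\tau$ & Test statistic and its threshold\\\hline
\end{tabular}
\end{center}

\end{document}
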